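# Learning Influence-Receptivity Network Structure from Fewer Observations than Topics

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the influence-receptivity model of Yu, Gupta and Kolar, each of $n$ observed adjacency matrices is a noisy mixture of $K$ nonnegative rank-one matrices, one per topic. Their main theorem gives linear convergence up to statistical error when the topic distributions are known. It needs a strongly convex loss, which forces $n\ge K$, and an accurate initialization. In this paper we remove both requirements. The relevant parameter is the overlap $\rho\in[1,K]$ between topics, which is at most the number of topics per node. We give a polynomial-time algorithm that converges linearly from any starting point under a restricted eigenvalue condition of order $\rho$. For random topic distributions this condition holds once $n\gtrsim\rho\log(eK/\rho)$, and the error is minimax optimal under an explicit condition on the signal strength. The sample size is sharp: below a constant multiple of it, the model is not identifiable even without noise. Nonnegativity is essential, since signed factors need more than $K/2$ observations already when $\rho=2$.

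## 1 Introduction

Connections in a network often depend on the subject of the interaction. Yu, Gupta and Kolar [1] model this by giving each of $p$ nodes an influence vector and a receptivity vector over $K$ topics. Their main theorem concerns known topic distributions $m_1,\dots,m_n$. It assumes sparse factors and the Topic Condition
$$H:=\frac1n\sum_{i=1}^n m_im_i^\top\succeq\mu_\Theta I_K,\qquad \mu_\Theta>0. \tag{TC}$$
For large enough $n$, it shows that thresholded gradient descent from a spectral initialization satisfies
$$d^2(B^{(T)},B^*)\le\beta^Td^2(B^{(0)},B^*)+Ce_{\rm stat}^2,\qquad\beta<1.$$

Condition (TC) allows ordinary least squares to separate the topics without using the node-topic structure, and it fails whenever $n<K$. Yet the structure should help. For example, a community of researchers may work on hundreds of topics while each member spends most of her effort on a few. Only a few topics then compete to explain a given edge, and one observation is informative about many topics at once.

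In this paper we measure this competition by an *overlap* parameter $\rho$ and strengthen the main theorem of [1] in three ways.

1. We replace (TC) by a restricted version. For random topic distributions, it holds with $n\asymp\rho\log(eK/\rho)$ observations. For bounded overlap this is $\log K$ in place of $K$. We prove matching lower bounds.
2. We give a new algorithm that converges from every starting point. Under (TC) it halves the error bound in $O(\mu_\Theta^{-1/2})$ gradient steps, whatever the strengths of the topics. The guarantee in [1] needs at least order $\mu_\Theta^{-1}$ steps.
3. We replace "large enough $n$" by an explicit condition on each topic. The resulting error is minimax optimal for well-conditioned topic distributions.

**Notation.** The index $i$ runs over observations, $j,\ell$ over nodes, and $k,l$ over topics. For a matrix, $\|\cdot\|_2$ and $\|\cdot\|_*$ are the spectral and nuclear norms, while $\|\cdot\|_0,\|\cdot\|_1,\|\cdot\|_\infty$, $|\cdot|$ and $\ge$ are entrywise. For a tuple $\Delta=(\Delta_1,\dots,\Delta_K)$ of matrices, $\|\Delta\|_F^2=\sum_k\|\Delta_k\|_F^2$, and $\Delta[j,\ell]\in\mathbb R^K$ collects the $(j,\ell)$ entries. The standard basis vectors are $\mathbf e_j$. The positive constants $c,C$ may change between lines and are absolute unless stated otherwise.

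## 2 Model

Let $B_1^*,B_2^*\in\mathbb R^{p\times K}$ be the nonnegative influence and receptivity matrices. Let $M_i={\rm diag}(m_i)$, where $m_i$ is a known probability vector. We observe
$$X_i=B_1^*M_iB_2^{*\top}+E_i+F_i=\sum_{k=1}^Km_{ik}\Theta_k^*+E_i+F_i,\qquad i=1,\dots,n. \tag{1}$$
Here $E_i$ is noise and $F_i$ is an arbitrary model error. The model of [1] has $F_i=0$.

As in [1], the columns are balanced. We write them as $b_k^{1*}=\sqrt{\sigma_k}\,u_k^*$ and $b_k^{2*}=\sqrt{\sigma_k}\,v_k^*$ with unit vectors $u_k^*,v_k^*$, so that $\Theta_k^*=\sigma_ku_k^*v_k^{*\top}$. If the strength $\sigma_k$ is zero we put $u_k^*=v_k^*=0$. With $U^*=[u_1^*,\dots,u_K^*]$ and $V^*=[v_1^*,\dots,v_K^*]$, the *overlap* of $B^*=[B_1^*,B_2^*]$ is
$$\rho(B^*)=\max\{\|U^*\|_2^2,\ \|V^*\|_2^2\}.$$

The overlap never exceeds $K$. If every row of $B_1^*$ and $B_2^*$ has at most $r$ nonzero entries, Cauchy–Schwarz gives $\rho(B^*)\le r$. Thus $\rho(B^*)\le3$ in the simulations of [1]. Small overlap does not require any zero entries: for $p=K$, the vectors $u_k^*=v_k^*\propto\mathbf e_k+K^{-1}\mathbf 1$ have overlap at most 4. It also allows repeated columns and $K>p$.

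**Related Works.** The theorem of [1] is derived from the local analysis of gradient descent with hard thresholding in [2]. Local guarantees were later obtained for a cascade version of the model [3] and for network response regression [4]. Snider et al. [5] obtain nearly minimax rates for mixtures of low-rank matrices with unknown weights. They assume a pure observation of every component, so $n\ge K$. Strohmer and Wei [6] demix low-rank matrices under an isometry condition on all low-rank tuples. In model (1) that condition implies (TC), as the tuples $\Delta_k=z_kuv^\top$ show.

Model (1) is also a CP tensor decomposition with one known factor. Algebraic methods can recover linearly independent factors from two noiseless slices [7], but their perturbation bounds lose polynomial factors [8]. Alternatively, if each node has few topics, one can run a Lasso on each of the $p^2$ entries. This ignores the rank-one structure and pays for $\sum_k\|b_k^{1*}\|_0\|b_k^{2*}\|_0$ parameters.

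The closest idea comes from compressed sensing in fusion frames [9, 10]. There, fewer linear combinations suffice when the unknown blocks lie in nearly orthogonal subspaces. Those subspaces are known in advance, whereas here they must be learned. To our knowledge, neither the optimal sample size nor an efficient estimator with optimal error for $n<K$ was known for model (1).

Several of our tools are borrowed. These are the exclusive lasso penalty [11], the use of approximate projections in iterative recovery [12], accelerated proximal gradient descent [13], and Oliveira's transfer principle [14].

## 3 Optimization

We use the loss of [1],
$$f(\Theta)=\frac1{2n}\sum_{i=1}^n\Big\|X_i-\sum_{k=1}^Km_{ik}\Theta_k\Big\|_F^2.$$
When $n<K$ it has flat directions. We therefore alternate between rounding the iterate to a structured tuple and computing a penalized correction. The inputs are sparsity levels $s,q$, an overlap bound $\rho$, a curvature parameter $\mu>0$ and a penalty level $\lambda\ge0$. Throughout, $c_0=1/30000$. We have not optimized the constants.

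**Rounding.** Consider the convex set
$$\mathcal U=\{U\in\mathbb R^{p\times K}:\ U\ge0,\ \|U\|_2^2\le\rho,\ \|u_k\|_2\le1\text{ for all }k\}.$$
Given a tuple $\Theta$, put $w_k=\|\Theta_k\|_F$ and $W={\rm diag}(w)$. Let $R_{jk}$ be the Euclidean norm of row $j$ of $\Theta_k$, and compute
$$\tilde U\in\arg\min_{U\in\mathcal U}\|UW-R\|_F. \tag{2}$$
Mark the $q$ largest entries in each column of $\tilde UW$, and select the $s$ largest marked entries. Let $U$ equal $\tilde U$ at the selected positions and zero elsewhere. Construct $V$ in the same way from the column norms of the $\Theta_k$. The rounded tuple is $\bar\Theta_k=w_ku_kv_k^\top$.

**Correction.** The variable $x=(A_1,A_2,Q)$ consists of two $p\times K$ matrices with columns $a_k^1,a_k^2$ and a tuple $Q$ of $p\times p$ matrices. Its Euclidean norm is $\|x\|$. It defines the correction
$$\Delta_k(x)=a_k^1v_k^\top+u_ka_k^{2\top}+Q_k.$$
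We use the two penalties
$$P(x)=\sum_{a=1}^2\Big(\|A_a\|_F^2+\frac{\|A_a\|_1^2}s\Big)+\frac1\rho\sum_{j,\ell}\omega\big(\Delta(x)[j,\ell]\big),\qquad S(x)=\sum_k\|Q_k\|_\diamond.$$
Here $\omega(z)=\min_y\{\|y\|_1^2+K\|z-y\|_2^2\}$ is a Moreau envelope, so it is convex with a $2K$-Lipschitz gradient. Since $\|z\|_1\le\|y\|_1+\sqrt K\|z-y\|_2$, it satisfies
$$\tfrac12\|z\|_1^2\le\omega(z)\le\|z\|_1^2. \tag{3}$$
The norm $\|\cdot\|_\diamond$ is either $\|\cdot\|_*$ or $\|\cdot\|_1/(2q)$. Its dual $\|\cdot\|_\diamond^*$ is $\|\cdot\|_2$ or $2q\|\cdot\|_\infty$, respectively. The objective is the convex function
$$\Phi(x)=f\big(\bar\Theta+\Delta(x)\big)+\gamma P(x)+\lambda S(x),\qquad\gamma=2c_0\mu.$$
We write $\Phi=\Phi_1+\Phi_2$, where $\Phi_1$ consists of the terms involving $f$ and $\omega$.

**Algorithm.** The objective need not be minimized exactly. A fixed number of accelerated steps per round is enough.

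> **Algorithm 1: Rounded proximal descent**
>
> Choose any $\Theta^{(0)}$, for example zero. Set $J=\lceil160\sqrt{{\rm tr}(H)/\mu}\,\rceil$.
>
> For $t=0,\dots,T-1$:
>
> 1. Round $\Theta^{(t)}$ to obtain $U,V,\bar\Theta$. Set $x_0=z_0=0$.
> 2. For $r=1,\dots,J$, with $\theta_r=2/(r+1)$, compute
> $$\begin{aligned}y_r&=(1-\theta_r)x_{r-1}+\theta_rz_{r-1},\\ z_r&=\arg\min_z\Big\{\langle\nabla\Phi_1(y_r),z\rangle+\Phi_2(z)+\tfrac{4\,{\rm tr}(H)}r\|z-z_{r-1}\|^2\Big\},\\ x_r&=(1-\theta_r)x_{r-1}+\theta_rz_r.\end{aligned}$$
> 3. Set $\Theta^{(t+1)}=\bar\Theta+\Delta(x_J)$.
>
> Round $\Theta^{(T)}$ to $\bar\Theta^{(T)}$. Output its balanced nonnegative factorization $B^{(T)}$.

## 4 Theoretical result

We now analyze Algorithm 1. All proofs are in the Appendix. We use three conditions.

**Sparsity Condition (SC).** Each of $B_1^*,B_2^*$ has at most $s\le pK$ nonzero entries, and at most $q\le p$ in any column.

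**Bounded Overlap Condition (BC).** We have $\rho(B^*)\le\rho$, where $1\le\rho\le K$.

The choices $q=p$ and $\rho=K$ are always valid, so these two conditions add nothing to the assumptions of [1].

**Restricted Topic Condition (RTC).** For all $z\in\mathbb R^K$,
$$z^\top Hz\ge\mu\Big(\|z\|_2^2-\frac{c_0}\rho\|z\|_1^2\Big).$$

This is a restricted eigenvalue condition of the kind used for the Lasso. Condition (TC) implies it with $\mu=\mu_\Theta$ for every $\rho$. Unlike (TC), it allows $H$ to be singular.

**Distance.** As in [1], we use $d^2(B,B^*)=\|B_1-B_1^*\|_F^2+\|B_2-B_2^*\|_F^2$.

**Statistical error.** Put $Z_k=\frac1n\sum_im_{ik}E_i$ and $e_{\rm mod}^2=\frac1n\sum_i\|F_i\|_F^2$. Define
$$e_{\rm stat}=\sup\Big\{\sum_k\langle Z_k,a_k^1a_k^{2\top}\rangle:\ \|A_1\|_0\le s,\ \|A_2\|_0\le s,\ \sum_k\|a_k^1a_k^{2\top}\|_F^2\le1\Big\}.$$
This is no larger than the statistical error of [1], when the sparsity constraint there is read as in [2], that is, as a bound on the numbers of nonzero rows and columns.

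The next lemma shows that, after rounding, the truth can be reached by a correction with a small penalty. It holds at any distance from the truth, and it relies on nonnegativity.

**Lemma 1.** *Suppose (SC) and (BC) hold. Round an arbitrary tuple $\Theta$, and let $\epsilon=\|\Theta-\Theta^*\|_F$. Then $\|\bar\Theta-\Theta^*\|_F\le11\epsilon$. Moreover, there is $x^\circ=(A_1^\circ,A_2^\circ,Q^\circ)$ such that $\bar\Theta+\Delta(x^\circ)=\Theta^*$ and*
$$\|x^\circ\|^2\le133\epsilon^2,\qquad P(x^\circ)\le304\epsilon^2,\qquad\sum_k\sigma_k\|Q_k^\circ\|_\diamond\le36\epsilon^2,\qquad\|Q_k^\circ\|_\diamond\le2\sigma_k.$$

Our main theorem is deterministic and holds for every $n$.

**Theorem 2.** *Suppose (SC), (BC) and (RTC) hold, and let $\lambda\ge\max_k\|Z_k\|_\diamond^*$. Let $\mathcal W=\{k:\sigma_k<2000\lambda/\mu\}$ be the set of weak topics. For every $\Theta^{(0)}$ and every $T\ge0$,*
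$$\|\bar\Theta^{(T)}-\Theta^*\|_F^2\le C\Big[2^{-T}\|\Theta^{(0)}-\Theta^*\|_F^2+\frac{e_{\rm stat}^2}{\mu^2}+\frac{e_{\rm mod}^2}\mu+\frac\lambda\mu\sum_{k\in\mathcal W}\sigma_k\Big]. \tag{4}$$
*The same bound holds for $\sigma_{\min}\,d^2(B^{(T)},B^*)$, where $\sigma_{\min}=\min_k\sigma_k$.*

**Remark 3.** Under the assumptions of [1], take $\rho=K$, $q=p$, $\mu=\mu_\Theta$ and $0<\lambda\le\mu\sigma_{\min}/2000$. Once $n$ is large enough that $\max_k\|Z_k\|_\diamond^*\le\lambda$, we obtain
$$d^2(B^{(T)},B^*)\le\frac C{\sigma_{\min}}\Big[2^{-T}\|\Theta^{(0)}-\Theta^*\|_F^2+\frac{e_{\rm stat}^2}{\mu_\Theta^2}\Big].$$
So Algorithm 1 has the guarantee of [1] from any starting point, and without inflating the sparsity level. Since ${\rm tr}(H)\le1$, a round has $O(\mu_\Theta^{-1/2})$ gradient steps.

**Remark 4.** The proximal map of $\|\cdot\|_1^2$ is soft thresholding at a level found by sorting. An inner step therefore costs $O(p^2K(n+\log(pK)))$ operations, plus $K$ singular value decompositions if the nuclear norm is used. Problem (2) is a semidefinite program, which reduces to normalizing the columns of $R$ when $\rho=K$. It can be solved approximately. If $\tilde U\in\mathcal U$ and $\tilde UW$ is within $\tau$ of the exact projection, then Lemma 1 holds with $\epsilon+\tau$ in place of $\epsilon$, which adds $C\tau^2$ to (4).

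We next evaluate the bound for random noise. Write $L=\max_kH_{kk}$.

**Corollary 5.** *Suppose (SC), (BC) and (RTC) hold and $F_i=0$. Let the $E_i$ be independent, with $\mathbb E\exp(t\,a^\top E_ib)\le e^{\nu^2t^2/2}$ for all unit vectors $a,b$ and all $t\in\mathbb R$. For $\delta\in(0,1/2)$ and a sufficiently large absolute constant $C_1$, set*
$$\lambda=C_1\nu\sqrt{\frac Ln\min\Big\{p+\log\frac K\delta,\ q^2\log\frac{pK}\delta\Big\}}.$$
*Use the nuclear norm if the first term is the smaller, and the scaled $\ell_1$ norm otherwise. If $\sigma_{\min}\ge2000\lambda/\mu$, then with probability at least $1-\delta$, for all $T$,*
$$d^2(B^{(T)},B^*)\le\frac C{\sigma_{\min}}\Big[2^{-T}\|\Theta^{(0)}-\Theta^*\|_F^2+\frac{\nu^2L}{n\mu^2}\Big(s\log\frac{epK}s+K\log\frac1\delta\Big)\Big].$$

Independent binary edges satisfy the noise assumption with $\nu=1/2$. For $K=1$, the signal condition matches, up to logarithms, the level below which recovering a planted submatrix is believed to be computationally hard [15].

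The next theorem shows that the error is optimal up to a constant whenever $L\asymp\mu$. Any structure with $\sigma_{\min}>0$ has overlap at least $\max\{1,K/p\}$, so its assumption on $\rho$ costs only a constant factor.

**Theorem 6.** *Let $F_i=0$, and let the noise entries be independent $N(0,\nu^2)$. Suppose $2K\le s\le qK$ and $\rho\ge\min\{K,4\lceil K/p\rceil\}$. Put*
$$\mathcal R=\frac{\nu^2s\log(epK/s)}{nL},$$
*and let $\sigma^2\ge C\mathcal R/\rho$. For any topic distributions,*
$$\inf_{\hat B}\sup_{B^*}\mathbb E\,d^2(\hat B,B^*)\ge c\,\mathcal R/\sigma,$$
*where the supremum is over structures satisfying (SC), (BC) and $\sigma\le\sigma_k\le2\sigma$ for all $k$.*

## 5 Learning with fewer observations than topics

It remains to find how many observations (RTC) needs. The following form of the transfer principle [14] shows that it is enough to have (TC) on small groups of topics.

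**Lemma 7.** *Let $H\succeq0$ have diagonal entries at most $L$, and let $d\ge\min\{K,1+L\rho/(c_0\mu)\}$ be an integer. If $z^\top Hz\ge\mu\|z\|_2^2$ whenever $\|z\|_0\le d$, then (RTC) holds.*

**Random Design Condition (RC).** We have $m_i=g_i/\|g_i\|_1$, where the weights $g_{ik}$ are i.i.d. on $(0,1]$ with variance $\alpha>0$.

We call two distinct structures *indistinguishable* if they give the same matrices $B_1M_iB_2^\top$ for all $i$.

**Theorem 8.** *Suppose (RC) holds. The constants below depend only on the law of the weights.*

*(a) If $n\ge C\big(\rho\log(eK/\rho)+\log(1/\delta)\big)$, then (RTC) holds with $\mu=\alpha/(2K^2)$ with probability at least $1-\delta$. Moreover $\mathbb EL\le C\mu$.*

*(b) Let $\rho\ge C$, $p>K$ and $n\le c\rho\log(eK/\rho)$. With probability at least $1-e^{-c\sqrt K}$, for every $\sigma>0$ there are two indistinguishable nonnegative structures with overlap at most $\rho$ and all strengths in $[\sigma,2\sigma]$. They satisfy (SC) with $q=p$ and $s=K(n+2)$.*

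The problem therefore changes at $n\asymp\rho\log(eK/\rho)$. Above this level, one draw of the topic distributions lets Algorithm 1 recover every structure of overlap at most $\rho$. Below it, no method can do so, even without noise.

The last theorem holds for arbitrary topic distributions. It shows that no design gives the guarantee of Theorem 2 with $L\asymp\mu$ from fewer observations, and that nonnegativity cannot be dropped.

**Theorem 9.** *Let $m_1,\dots,m_n$ be arbitrary.*

*(a) Let $\rho\ge2$, $s\ge K$ and $K\le p\lfloor\rho\rfloor$. Suppose that, when all $E_i=0$, an estimator satisfies $\|\hat\Theta-\Theta^*\|_F^2\le\kappa\,e_{\rm mod}^2/L$ for all model errors and all structures obeying (SC) and (BC). Then $z^\top Hz\ge(L/\kappa)\|z\|_2^2$ whenever $\|z\|_0\le\rho$, and*
$$n\ge\frac{c\,\rho\log(eK/\rho)}{\log(2+\kappa)}.$$

*(b) Let $p>K$ and $n\le K/2$. If $B_2^*$ may have negative entries, there are two indistinguishable structures with overlap at most 2.*

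By Theorem 2, any limit point of Algorithm 1 with $\lambda=0$ satisfies the hypothesis of part (a) with $\kappa=CL/\mu$.

## 6 Conclusion

With known topic distributions, the number of observations needed to learn an influence-receptivity structure is of order $\rho\log(eK/\rho)$. A globally convergent polynomial-time algorithm attains this number, with optimal error when the signal is strong enough. The saving requires observations that mix many topics: if each involves at most $r$ topics, then $n\ge K/r$ is needed just to see them all.

Two questions remain open. We have not treated unknown topic distributions. Also, for arbitrary designs our lower bound concerns stable recovery, and we do not know whether a special design can be identifiable with fewer observations.

## References

[1] M. Yu, V. Gupta, M. Kolar. Learning influence-receptivity network structure with guarantee. arXiv:1806.05730, 2018.

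[2] M. Yu, V. Gupta, M. Kolar. Recovery of simultaneous low rank and two-way sparse coefficient matrices, a nonconvex approach. arXiv:1802.06967.

[3] M. Yu, V. Gupta, M. Kolar. Estimation of a low-rank topic-based model for information cascades. *JMLR*, 2020.

[4] J. Zhang, W. W. Sun, L. Li. Generalized connectivity matrix response regression with applications in brain connectivity studies. arXiv:1810.03192.

[5] D. Snider, Z. Lyu, J. Kang, Y. Gu. Mixed membership model of low-rank matrices with multimodal extension. arXiv:2608.18953, 2026.

[6] T. Strohmer, K. Wei. Painless breakups: efficient demixing of low rank matrices. arXiv:1703.09848.

[7] S. Leurgans, R. Ross, R. Abel. A decomposition for three-way arrays. *SIAM J. Matrix Anal. Appl.*, 1993.

[8] A. Bhaskara, M. Charikar, A. Moitra, A. Vijayaraghavan. Smoothed analysis of tensor decompositions. *STOC*, 2014.

[9] P. Boufounos, G. Kutyniok, H. Rauhut. Sparse recovery from combined fusion frame measurements. *IEEE Trans. Inf. Theory*, 2011.

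[10] U. Ayaz, S. Dirksen, H. Rauhut. Uniform recovery of fusion frame structured sparse signals. arXiv:1407.7680.

[11] Y. Zhou, R. Jin, S. Hoi. Exclusive lasso for multi-task feature selection. *AISTATS*, 2010.

[12] C. Hegde, P. Indyk, L. Schmidt. Approximation algorithms for model-based compressive sensing. *IEEE Trans. Inf. Theory*, 2015.

[13] P. Tseng. On accelerated proximal gradient methods for convex-concave optimization. Manuscript, 2008.

[14] R. I. Oliveira. The lower tail of random quadratic forms, with applications to ordinary least squares and restricted eigenvalue properties. arXiv:1312.2903.

[15] T. Schramm, A. Wein. Computational barriers to estimation from low-degree polynomials. *Ann. Statist.*, 2022.

[16] S. Montgomery-Smith. The distribution of Rademacher sums. *Proc. Amer. Math. Soc.*, 1990.

[17] A. Litvak, A. Pajor, M. Rudelson, N. Tomczak-Jaegermann. Smallest singular value of random matrices and geometry of random polytopes. *Adv. Math.*, 2005.

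[18] A. Blumer, A. Ehrenfeucht, D. Haussler, M. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *J. ACM*, 1989.

[19] S. Foucart, H. Rauhut. *A Mathematical Introduction to Compressive Sensing*. Birkhäuser, 2013.

## A Technical proofs

For a tuple $D$ we write
$$\|D\|_H^2=\frac1n\sum_i\Big\|\sum_km_{ik}D_k\Big\|_F^2=\sum_{j,\ell}D[j,\ell]^\top H\,D[j,\ell].$$

### A.1 Proof of Lemma 1.

**Accuracy of the rounding.** Let $\Sigma={\rm diag}(\sigma_1,\dots,\sigma_K)$. Row $j$ of $\Theta_k^*$ has norm $(U^*\Sigma)_{jk}$, because $U^*\ge0$. The reverse triangle inequality gives $\|R-U^*\Sigma\|_F\le\epsilon$ and $\|W-\Sigma\|_F\le\epsilon$. Hence $\|R-U^*W\|_F\le2\epsilon$.

The matrix $\tilde UW$ is the projection of $R$ onto the convex set $\mathcal UW$, which contains $U^*W$. So $\|\tilde UW-U^*W\|_F\le2\epsilon$. Next, $UW$ is a nearest matrix to $\tilde UW$ among those with the sparsity in (SC), and $U^*W$ is such a matrix. The same argument applies to $V$, so
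$$\|(U-U^*)W\|_F\le4\epsilon,\qquad\|(V-V^*)W\|_F\le4\epsilon.$$
The spectral norm is monotone on nonnegative matrices and $0\le U\le\tilde U$. Thus $U\in\mathcal U$, and likewise $V\in\mathcal U$.

Put $\xi_k=u_k^*-u_k$ and $\zeta_k=v_k^*-v_k$. These are differences of nonnegative vectors in the unit ball, so their norms are at most $\sqrt2$. Replacing $W$ by $\Sigma$ therefore gives
$$\sum_k\sigma_k^2\|\xi_k\|_2^2\le36\epsilon^2,\qquad\sum_k\sigma_k^2\|\zeta_k\|_2^2\le36\epsilon^2. \tag{5}$$

**The correction.** Define
$$a_k^{1\circ}=\sigma_ku_k^*-w_ku_k,\qquad a_k^{2\circ}=\sigma_k\zeta_k,\qquad Q_k^\circ=\sigma_k\xi_k\zeta_k^\top.$$
Then $\|A_1^\circ\|_F\le5\epsilon$, $\|A_2^\circ\|_F\le6\epsilon$, and
$$\Delta_k(x^\circ)=a_k^{1\circ}v_k^\top+u_k^*a_k^{2\circ\top}=\Theta_k^*-\bar\Theta_k. \tag{6}$$
In particular $\|\bar\Theta-\Theta^*\|_F\le11\epsilon$.

We have $\|Q_k^\circ\|_F\le2\sigma_k$. By (5), $\sum_k\sigma_k\|Q_k^\circ\|_F\le36\epsilon^2$ and $\|Q^\circ\|_F^2\le72\epsilon^2$. Hence $\|x^\circ\|^2\le(25+36+72)\epsilon^2$. Each $Q_k^\circ$ is an outer product of $2q$-sparse vectors, so $\|Q_k^\circ\|_\diamond\le\|Q_k^\circ\|_F$ for both choices of the norm.

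It remains to bound $P(x^\circ)$. Since $V$ and $U^*$ are nonnegative, (6) gives
$$\|\Delta(x^\circ)[j,\ell]\|_1\le\big(|A_1^\circ|V^\top+U^*|A_2^\circ|^\top\big)_{j\ell}.$$
Both $V$ and $U^*$ have spectral norm at most $\sqrt\rho$, so
$$\sum_{j,\ell}\|\Delta(x^\circ)[j,\ell]\|_1^2\le\rho\big(\|A_1^\circ\|_F+\|A_2^\circ\|_F\big)^2\le121\rho\epsilon^2.$$
Each $A_a^\circ$ has at most $2s$ nonzero entries, so $\|A_a^\circ\|_1^2/s\le2\|A_a^\circ\|_F^2$. With (3), we conclude that $P(x^\circ)\le(75+108+121)\epsilon^2$. ∎

### A.2 Proof of Theorem 2.

Fix a round. Let $\epsilon=\|\Theta^{(t)}-\Theta^*\|_F$, and take $x^\circ$ from Lemma 1.

**The inner iterations.** Applying (RTC) to each $\mathbf e_k$ gives $K\mu\le2\,{\rm tr}(H)$. Also $\|\Delta(x)\|_F^2\le3\|x\|^2$. Hence $\nabla\Phi_1$ is Lipschitz with constant at most
$$3\big({\rm tr}(H)+2K\gamma/\rho\big)\le4\,{\rm tr}(H)=:\Lambda.$$
We repeat the standard argument of [13], because $x^\circ$ is not a minimizer of $\Phi$. Let $h_r\le\Phi_1$ be the linearization of $\Phi_1$ at $y_r$. We have $x_r-y_r=\theta_r(z_r-z_{r-1})$ and $\theta_r/2\le1/r$. Smoothness and convexity give
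$$\Phi(x_r)\le(1-\theta_r)\Phi(x_{r-1})+\theta_r\Big[h_r(z_r)+\Phi_2(z_r)+\frac\Lambda r\|z_r-z_{r-1}\|^2\Big].$$
The point $z_r$ minimizes the strongly convex function in the bracket. So the bracket is at most
$$\Phi(x^\circ)+\frac\Lambda r\big(\|x^\circ-z_{r-1}\|^2-\|x^\circ-z_r\|^2\big).$$
Subtract $\Phi(x^\circ)$, multiply by $r(r+1)$, and sum over $r$. The sums telescope, and
$$\Phi(x_J)-\Phi(x^\circ)\le\frac{2\Lambda\|x^\circ\|^2}{J^2}\le\frac{1064\,{\rm tr}(H)\,\epsilon^2}{J^2}\le\frac{\mu\epsilon^2}{24}. \tag{7}$$

**A lower bound on the loss.** Write $\hat P,\hat S$ for the penalties at $x_J$, and $P^\circ,S^\circ$ for those at $x^\circ$. Put
$$D=\Theta^{(t+1)}-\Theta^*=\Delta(x_J)-\Delta(x^\circ).$$
Expanding the square and using $e_{\rm mod}\|D\|_H\le e_{\rm mod}^2+\frac14\|D\|_H^2$ gives
$$f(\Theta^{(t+1)})-f(\Theta^*)\ge\tfrac14\|D\|_H^2-\langle Z,D\rangle-e_{\rm mod}^2. \tag{8}$$
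By (3), $\frac1\rho\sum_{j,\ell}\|D[j,\ell]\|_1^2\le4(\hat P+P^\circ)$. Applying (RTC) to every $D[j,\ell]$ then yields
$$\tfrac14\|D\|_H^2\ge\tfrac\mu4\|D\|_F^2-\tfrac\gamma2(\hat P+P^\circ). \tag{9}$$

For the noise term, sort the entries of a matrix $A$ by decreasing magnitude and cut them into blocks of size $s$. The Frobenius norm of each block after the first is at most $s^{-1/2}$ times the $\ell_1$ norm of the previous block. So the Frobenius norms sum to at most $\|A\|_F+\|A\|_1/\sqrt s$. The matrices $U,V$ are $s$-sparse with columns in the unit ball, so the definition of $e_{\rm stat}$ applies to each block. For every $x$ we obtain
$$\begin{aligned}|\langle Z,\Delta(x)\rangle|&\le e_{\rm stat}\sum_{a=1}^2\Big(\|A_a\|_F+\frac{\|A_a\|_1}{\sqrt s}\Big)+\lambda S(x)\\&\le2e_{\rm stat}\sqrt{P(x)}+\lambda S(x)\le\frac\gamma2P(x)+\frac{2e_{\rm stat}^2}\gamma+\lambda S(x).\end{aligned}$$
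Use this at $x_J$ and $x^\circ$, together with (8) and (9):
$$f(\Theta^{(t+1)})-f(\Theta^*)\ge\frac\mu4\|D\|_F^2-\gamma(\hat P+P^\circ)-\lambda(\hat S+S^\circ)-\frac{4e_{\rm stat}^2}\gamma-e_{\rm mod}^2.$$

**Contraction.** By (7), the left side is at most $\gamma(P^\circ-\hat P)+\lambda(S^\circ-\hat S)+\mu\epsilon^2/24$. The terms in $\hat P$ and $\hat S$ cancel, leaving
$$\|D\|_F^2\le16c_0P^\circ+\frac{8\lambda}\mu S^\circ+\frac{\epsilon^2}6+\frac{8e_{\rm stat}^2}{c_0\mu^2}+\frac{4e_{\rm mod}^2}\mu.$$
Lemma 1 gives $16c_0P^\circ\le0.163\epsilon^2$. Since $\lambda/\mu\le\sigma_k/2000$ for $k\notin\mathcal W$, it also gives
$$\frac{8\lambda}\mu S^\circ\le0.144\epsilon^2+\frac{16\lambda}\mu\sum_{k\in\mathcal W}\sigma_k.$$
The total coefficient of $\epsilon^2$ is less than $1/2$. Iterating over $t$ and applying Lemma 1 to $\Theta^{(T)}$ proves (4).

**The factors.** Fix $k$. Let $\tau=\|\bar\Theta_k^{(T)}\|_F$ and $\delta_k=\|\bar\Theta_k^{(T)}-\Theta_k^*\|_F$. Let $t_1,t_2\in[0,1]$ be the cosines between the estimated and true columns, taken to be 1 if a column vanishes. Topic $k$ contributes
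$$d_k^2=2(\sqrt\tau-\sqrt{\sigma_k})^2+2\sqrt{\tau\sigma_k}\,(2-t_1-t_2)$$
to $d^2(B^{(T)},B^*)$. We have $\sigma_k(\sqrt\tau-\sqrt{\sigma_k})^2\le(\tau-\sigma_k)^2\le\delta_k^2$. Also
$$\delta_k^2=\tau^2+\sigma_k^2-2\tau\sigma_kt_1t_2\ge\max\{\tau,\sigma_k\}^2(1-t_1^2t_2^2)\ge\tfrac12\max\{\tau,\sigma_k\}^2(2-t_1-t_2).$$
Therefore $\sigma_kd_k^2\le6\delta_k^2$. Summing over $k$ finishes the proof. ∎

### A.3 Proof of Corollary 5.

For unit vectors $a,b$, the variable $a^\top Z_kb$ is sub-Gaussian with variance proxy $\nu^2L/n$. Let $Z_k^{I,I'}$ be the submatrix with rows $I$ and columns $I'$. Using $1/4$-nets of the two spheres,
$$\mathbb P\big(\|Z_k^{I,I'}\|_2^2>8\nu^2Lt/n\big)\le9^{|I|+|I'|}e^{-t}. \tag{10}$$
A union bound over the full matrices, or over single entries, shows that $\lambda\ge\max_k\|Z_k\|_\diamond^*$ with probability at least $1-\delta/2$.

Let $\psi(a)=a\log(ep/a)$, with $\psi(0)=0$, and define
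$$Y_k=\max_{I,I'}\Big\{\frac{n\|Z_k^{I,I'}\|_2^2}{8\nu^2L}-5\psi(|I|)-5\psi(|I'|)\Big\}.$$
Empty sets are allowed, so $Y_k\ge0$. Since $\binom pa9^a\le e^{4\psi(a)}$ and $\psi(a)\ge a$, (10) gives $\mathbb P(Y_k>t)\le e^{-t}$. Hence $\mathbb Ee^{Y_k/2}\le2$. The $Y_k$ may be dependent, but convexity gives $\mathbb E\exp(\sum_kY_k/(2K))\le2$. So $\sum_kY_k\le2K\log(4/\delta)$ with probability at least $1-\delta/2$.

By Cauchy–Schwarz, $e_{\rm stat}^2\le\max\sum_k\|Z_k^{I_k,I_k'}\|_2^2$, where the maximum is over sets with $\sum_k|I_k|\le s$ and $\sum_k|I_k'|\le s$. The function $\psi$ is concave and increasing on $[0,p]$, so $\sum_k\psi(|I_k|)\le s\log(epK/s)$. Therefore
$$e_{\rm stat}^2\le\frac{8\nu^2L}n\Big(10s\log\frac{epK}s+2K\log\frac4\delta\Big).$$
The set $\mathcal W$ is empty, and Theorem 2 applies. ∎

### A.4 Proof of Theorem 6.

Set $r=\lfloor s/(2K)\rfloor\ge1$, $b=\lfloor p/r\rfloor\ge2$ and $\eta^2=\nu^2\log b/(nL)$. Then $\eta^2Kr\asymp\mathcal R$. The assumption on $\sigma$ gives $\eta^2Kr\le\rho\sigma^2/4$, and hence $\eta\sqrt r\le\sigma/2$.

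Assign a node $j(k)$ to each topic, using each node at most $\lceil K/p\rceil$ times. Fix $r$ disjoint blocks of $b$ nodes. Independently for each topic and each block, choose a uniform node of the block. Let $y_k$ be the indicator vector of the $r$ nodes chosen for topic $k$, and put
$$\Theta_k^*=(\sigma\mathbf e_{j(k)}+\eta y_k)\,\mathbf e_{j(k)}^\top.$$
Then $\sigma\le\sigma_k\le2\sigma$, and (SC) holds because $r+1\le s/K\le q$. Both $\|U^*\|_2$ and $\|V^*\|_2$ are at most $\sqrt{\lceil K/p\rceil}+\eta\sqrt{Kr}/\sigma$. This gives (BC) when $\rho\ge4\lceil K/p\rceil$, and (BC) is automatic when $\rho=K$.

The matrices $\Theta_k^*$ are independent. So the mutual information between the $Kr$ choices and the data is at most
$$\frac n{2\nu^2}\mathbb E\|\Theta^*-\mathbb E\Theta^*\|_H^2=\frac n{2\nu^2}\sum_kH_{kk}\,\mathbb E\|\Theta_k^*-\mathbb E\Theta_k^*\|_F^2\le\frac{Kr\log b}2.$$
Suppose a decoder gets an expected fraction $\pi$ of the choices wrong. Apply Fano's inequality to each choice, and use their independence and the concavity of the binary entropy $h$. This gives $\frac12\log b\le h(\pi)+\pi\log b$, which forces $\pi>1/20$.

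Given any $\hat\Theta$, decode by the nearest tuple of the family. That tuple is within $2\|\hat\Theta-\Theta^*\|_F$ of $\Theta^*$, and each wrong choice contributes $2\eta^2$ to its squared distance from $\Theta^*$. Thus $\mathbb E\|\hat\Theta-\Theta^*\|_F^2\ge\eta^2Kr/40$.

Finally, project the columns of any $\hat B$ onto the ball of radius $\sqrt{2\sigma}$. This does not increase $d(\hat B,B^*)$, and the resulting tuple satisfies $\|\hat\Theta-\Theta^*\|_F^2\le4\sigma\,d^2(\hat B,B^*)$. ∎

### A.5 Proof of Lemma 7.

We use the sampling argument of [14]. The case $d\ge K$ is trivial, so assume $d\ge1+L\rho/(c_0\mu)$. Let $\|z\|_1=1$ and $G=H-\mu I$. Let $y$ be the average of $d$ independent vectors, each equal to ${\rm sign}(z_k)\mathbf e_k$ with probability $|z_k|$. Since $y$ is $d$-sparse,
$$0\le\mathbb E\,y^\top Gy=\Big(1-\frac1d\Big)z^\top Gz+\frac1d\sum_k|z_k|G_{kk}.$$
Hence $z^\top Gz\ge-L/(d-1)\ge-c_0\mu/\rho$. ∎

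### A.6 Proof of Theorem 8.

**Part (a).** We use the following consequence of [14, Theorem 3.1]. Suppose a random vector $g\in\mathbb R^d$ satisfies $\mathbb E\langle g,z\rangle^4\le h^2(\mathbb E\langle g,z\rangle^2)^2$ for all $z$. Then $n\ge Ch^2(d+\log(2/\delta))$ independent copies satisfy $\frac1n\sum_ig_ig_i^\top\succeq\frac12\mathbb Egg^\top$ with probability at least $1-\delta$.

Under (RC), with $a=\mathbb E\langle g_i,z\rangle$,
$$\mathbb E\langle g_i,z\rangle^2=a^2+\alpha\|z\|_2^2,\qquad\mathbb E\langle g_i,z\rangle^4\le8a^4+24\|z\|_2^4.$$
So we may take $h^2=24/\alpha^2$. Let $d=\min\{K,\lceil1+2\rho/(c_0\alpha)\rceil\}$ and $G=\frac1{nK^2}\sum_ig_ig_i^\top$. A union bound over the $\binom Kd$ supports shows that, with probability at least $1-\delta$, we have $z^\top Gz\ge\mu\|z\|_2^2$ for all $d$-sparse $z$. The diagonal entries of $G$ are at most $K^{-2}$, so $G$ satisfies (RTC) by Lemma 7. Since $\|g_i\|_1\le K$, we have $H\succeq G$, and $H$ satisfies (RTC) too.

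For the last claim, note that $L\le\frac1n\sum_i\min\{1,\|g_i\|_1^{-2}\}$. Hoeffding's inequality gives $\mathbb P(\|g_i\|_1<K\,\mathbb Eg_{11}/2)\le e^{-cK}$. Hence $\mathbb EL\le C/K^2$.

**Part (b).** First suppose $n+1\le\rho$. Then $\ker H$ contains a nonzero $z$ with at most $\rho$ nonzero entries. Take $u_k=v_k=\mathbf e_{K+1}$ on its support, and $u_k=v_k=\mathbf e_k$ elsewhere. For small $t>0$, the strengths $3\sigma/2$ and $3\sigma/2+tz_k$ give the required pair.

From now on we may assume $y:=n/\rho\ge1/2$. For $c\le1/2$, the assumption on $n$ gives
$$K/n\ge e^{y/c-1}/y\ge e^{y/(2c)}. \tag{11}$$

*Step 1: a random polytope contains a cube.* Let $\varepsilon_k$ be independent uniform signs, and put $a_k=\varepsilon_k(g_{1k},\dots,g_{nk})\in[-1,1]^n$. Let $b=\sqrt\rho-2$. We claim that, with probability at least $1-e^{-c\sqrt K}$,
$$[-1,1]^n\subseteq b\cdot{\rm conv}(a_1,\dots,a_K). \tag{12}$$
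Inclusions of this type go back to [17] and earlier work. We prove this one with the blocking argument of [16].

Fix $\theta\ne0$, and let $g,g'$ be independent copies of $(g_{11},\dots,g_{n1})$. Since $\rho$ is large and $y\ge1/2$, we can split $\{1,\dots,n\}$ into at most $Cy$ blocks of size at most $\alpha b^2/4$. For a block $I$, the sum $\sum_{i\in I}\theta_i(g_i-g_i')$ is symmetric. It has variance $2\alpha\|\theta_I\|_2^2$ and fourth moment at most $3\|\theta_I\|_2^4$. By the Paley–Zygmund inequality, with probability at least $\alpha^2/6$ it is at least
$$\sqrt\alpha\,\|\theta_I\|_2\ge2\|\theta_I\|_1/b.$$
If this happens in every block, then $|\langle\theta,g\rangle|$ or $|\langle\theta,g'\rangle|$ is at least $\|\theta\|_1/b$. Hence, by (11) with $c$ small enough,
$$\mathbb P\big(\langle\theta,a_k\rangle\ge\|\theta\|_1/b\big)\ge\tfrac14(\alpha^2/6)^{Cy}\ge\sqrt{n/K}.$$

We now use the $\varepsilon$-net theorem [18]. It states that if $K\ge Ct^{-1}(n\log(2/t)+\log(2/\delta))$, then with probability at least $1-\delta$, a sample of $K$ i.i.d. points in $\mathbb R^n$ meets every half-space of probability at least $t$. By (11), $K/n$ is large when $c$ is small, so the theorem applies with $t=\sqrt{n/K}$ and $\delta=e^{-c\sqrt K}$. Thus $\max_k\langle\theta,a_k\rangle\ge\|\theta\|_1/b$ for all $\theta$, which is (12).

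*Step 2: receptivity vectors with small overlap.* Apply (12) and Carathéodory's theorem to each point $-a_k$. We get a nonnegative $K\times K$ matrix $Y$, with row sums $b$ and at most $n+1$ nonzero entries per row, such that
$$\sum_l(I+Y)_{kl}\,a_l=0\quad\text{for all }k. \tag{13}$$
The positive vector $\pi^\top=\sum_{t\ge0}(b+1)^{-t}\mathbf 1^\top Y^t$ satisfies $\pi^\top Y\le(b+1)\pi^\top$. With $D={\rm diag}(\sqrt{\pi_k})$, Cauchy–Schwarz gives, for every $z$,
$$\|DYz\|_2^2\le b\sum_{k,l}\pi_kY_{kl}z_l^2\le b(b+1)\|Dz\|_2^2.$$
So $N=D(I+Y)D^{-1}$ has $\|N\|_2\le b+2=\sqrt\rho$. It is nonnegative, and its columns $N_k$ have norm at least 1. The unit vectors $v_k=N_k/\|N_k\|_2$ therefore satisfy $\|V\|_2^2\le\rho$. Put $x_k=\varepsilon_k\sqrt{\pi_k}\,\|N_k\|_2$. Since $m_i$ is proportional to $g_i$, (13) becomes
$$\sum_km_{ik}x_kv_k=0\quad\text{for all }i. \tag{14}$$

*Step 3: the two structures.* Rescale $x$ to a unit vector, and let $x^+,x^-\ge0$ be its positive and negative parts. Pad each $v_k$ with zeros, and set
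$$\Theta_k^\pm=\sigma(\mathbf e_k+x_k^\pm\mathbf e_{K+1})\,v_k^\top. \tag{15}$$
These tuples are distinct, and they are indistinguishable by (14). Their strengths lie in $[\sigma,\sqrt2\sigma]$. Their normalized influence matrices have squared spectral norm at most $1+\|x\|_2^2=2$. Each factor matrix has at most $K(n+2)$ nonzero entries. ∎

### A.7 Proof of Theorem 9.

**Part (a).** Let $d=\lfloor\rho\rfloor$ and $\|z\|_0\le d$. Split the topics into at most $p$ groups of size at most $d$, with the support of $z$ inside one group. Put $u_k=v_k=\mathbf e_j$ for the topics in group $j$. Then (SC) and (BC) hold.

Take two positive strength vectors that differ by $z$. On the exact data of the first structure, the estimator must return that structure. The same data arise from the second structure with $e_{\rm mod}^2=z^\top Hz$. Hence $\|z\|_2^2\le\kappa\,z^\top Hz/L$. In particular $n\ge d$.

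The rest is a standard packing argument. Let $r=\lfloor d/2\rfloor$. By [19, Lemma 10.12], there are at least $(K/(4r))^{r/2}$ subsets of $\{1,\dots,K\}$ of size $r$ whose pairwise intersections have size less than $r/2$. Averaging over signs shows that each subset is the support of a sign vector $z$ with $z^\top Hz\le Lr$.

The difference of two such vectors is $d$-sparse and has squared norm at least $r$. So the points $H^{1/2}z$ are $\sqrt{Lr/\kappa}$-separated. They lie in a ball of radius $\sqrt{Lr}$ in a space of dimension at most $n$. Comparing volumes gives
$$(K/(4r))^{r/2}\le(1+2\sqrt\kappa)^n.$$
Together with $n\ge2r$ and $\rho/4\le r\le\rho$, this proves the claim.

**Part (b).** For a square matrix $G$, let ${\rm Diag}(G)$ be its diagonal part. We first find $\Gamma\succeq0$ with
$${\rm tr}(\Gamma)=1,\qquad H\Gamma=0,\qquad\Gamma\preceq2\,{\rm Diag}(\Gamma). \tag{16}$$
Let $G\succ0$ and $D={\rm Diag}(G)^{1/2}$. The matrix $D^{-1}GD^{-1}$ has trace $K$, and the subspace $D\ker H$ has dimension at least $K/2$. So some vector $y$ in an orthonormal basis of this subspace satisfies $y^\top D^{-1}GD^{-1}y\le2$. For $z=D^{-1}y\in\ker H$, this says
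$$\big\langle G,\ 2\,{\rm Diag}(zz^\top)-zz^\top\big\rangle\ge0.$$
Hence the maximum of $\langle G,2\,{\rm Diag}(\Gamma)-\Gamma\rangle$ over the compact convex set $\{\Gamma\succeq0:{\rm tr}(\Gamma)=1,\ H\Gamma=0\}$ is nonnegative. By continuity this holds for all $G\succeq0$ of trace one. The minimax theorem now gives (16).

Put $x_k=\sqrt{\Gamma_{kk}}$. Let $v_k=\Gamma^{1/2}\mathbf e_k/x_k$ if $x_k>0$. If $x_k=0$, let $v_k=\mathbf e_k$, which is orthogonal to all the other $v_l$. These are unit vectors, and (16) gives $\|V\|_2^2\le2$. Since ${\rm tr}(H\Gamma)=0$, we have
$$\sum_km_{ik}x_kv_k=\Gamma^{1/2}m_i=0\quad\text{for all }i.$$
This is (14), and (15) gives the two structures. ∎
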